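\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{On the Performance of the Sum-of-Squares\\ Bin Packing Algorithm on Small Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
The classical bin packing heuristics become optimal as the items become small.
We show that the Sum of Squares algorithm can be forced to use almost twice
the optimal number of bins, however small the items are relative to the bins.
If item sizes are at most $K$ and the capacity $B$ tends to infinity, the upper
limit of its asymptotic worst-case ratio lies between
$2-O(\log\log K/\log K)$ and $2-\Omega(1/\log K)$. Random lists behave
differently. For independent, identically distributed sizes of at most
$B/3000$, we prove the bound of $3/2$ on the asymptotic expected ratio
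conjectured by Csirik, Johnson, Kenyon, Orlin, Shor and Weber.
\end{abstract}

\section{Introduction}

An instance of bin packing consists of a capacity $B$ and a list $L$ of items,
to be distributed among as few bins as possible with total size at most $B$ in
each bin. Here the capacity and the sizes are positive integers, and all sizes
are less than $B$. We write $s(L)$ for the total size of the items and $OPT(L)$
for the least number of bins that will hold them.

The {\em level} of a bin is the total size of its contents, and $n_h$ denotes
the current number of bins of level $h$, for $0<h<B$. The on-line
{\em Sum of Squares} algorithm (SS) of~\cite{CJK99} puts each item wherever the
new value of $ss=\sum_h n_h^2$ will be smallest. Ties may be broken by any fixed
rule. The algorithm has sublinear expected waste on every distribution of sizes
for which optimal packings do~\cite{sumsq}. For unrestricted sizes its
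asymptotic worst-case ratio was shown in~\cite{sumsq} to lie between $2$ and
$3$, and Csirik, Johnson and Kenyon~\cite{note} reduced the upper bound to $25/9$.

Small items are the easy case of the proof in~\cite{note}. When all sizes are
at most $\alpha B$, a short pairing argument (Case~2 there) gives the ratio
$2/(1-\alpha)$, and the rest of that proof is spent on larger items. We ask
whether the easy case is tight. There are reasons to expect that it is not.
The ratios of First Fit and Best Fit tend to $1$ as $\alpha\to0$~\cite{JDUGG}.
For SS, the best lower bound we know of with bounded sizes is $3/2$, which is
approached when $B$ is odd and every item has size~$2$~\cite{sumsq}. In that
example the counts $n_h$ on the even levels grow linearly with $h$. To approach
$2$, the bins would have to be spread almost evenly between empty and full.

We show that this can be forced. Let $R(B,K)$ be the upper limit, as
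$OPT(L)\to\infty$, of $SS(L)/OPT(L)$ over lists with capacity $B$ and sizes at
most $K$, and let $R_K=\limsup_{B\to\infty}R(B,K)$.

\begin{theorem}\label{thm:lower}
Let $m\geq20$ be an integer and let $K_m=2\,(2(m+2)^2)^{m-6}$. For all
sufficiently large odd $B$,
$$R(B,K_m)~\geq~2-\frac{19}{m}.$$
\end{theorem}

The size bound $K_m$ does not depend on $B$, but it grows quickly with $m$.
Exponential growth cannot be avoided.

\begin{theorem}\label{thm:upper}
For every integer $K\geq1$,
$$R_K~\leq~2-\frac{2}{4\lceil\log_2K\rceil+5}.$$
\end{theorem}

Since $\ln K_m\sim2m\ln m$, the two theorems give, for all large $K$,
$$2-\frac{40\ln\ln K}{\ln K}~\leq~R_K~\leq~2-\frac1{3\ln K}.$$
The restriction to odd capacities can be removed at the price of a logarithmic
factor in the sizes, and this factor has the right order.

\begin{coro}\label{cor}
For every $\epsilon>0$ there is a constant $c_\epsilon$ such that
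$R(B,c_\epsilon\ln B)\geq2-\epsilon$ for all sufficiently large $B$. There is
also a constant $c>0$ such that $R(B,c\ln B)=1$ for infinitely many $B$.
\end{coro}

Our bad lists are carefully ordered, and random lists of small items cannot
imitate them. Let $L_k$ consist of $k$ items drawn independently from a
distribution $F$, and let
$ER(F)=\limsup_{k\to\infty}E[SS(L_k)/OPT(L_k)]$. It is conjectured
in~\cite[Section~4]{sumsq} that $ER(F)\leq3/2$ for every $F$. We prove this for
small items, and make no claim about larger ones.

\begin{theorem}\label{thm:random}
If every size in the support of $F$ is at most $B/3000$, then $ER(F)\leq3/2$.
\end{theorem}

The example with items of size $2$ shows that the constant $3/2$ is best possible.

\smallskip
{\bf Discussion.}
The proof of Theorem~\ref{thm:lower} uses the congruence classes
of~\cite{sumsq,note} as a tool for the adversary. Items of size $t$ move bins
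only within their classes mod $t$. We make SS itself sort its bins into two
classes, changing their levels only slightly, so that the class containing
level $0$ keeps very few low bins. SS then starts new bins to refill that class.
We merge the two classes and repeat with a smaller modulus. Each round adds low
bins and hardly changes the number of nearly full ones.
Theorem~\ref{thm:upper} says, in effect, that there is room for only
$O(\log K)$ useful rounds. Our rounds divide the modulus by a polynomial in $m$
rather than by a constant. This accounts for the factor $\log\log K$, and we do
not know whether it can be removed.

\section{Proof of Theorem~\ref{thm:lower}}

Set $n_0=n_B=0$. Putting an item of size $t$ into a bin of level $h$ is a
{\em move} from $h$ to $h+t$. The move is {\em available} if $h+t\leq B$ and
either $h=0$ or $n_h>0$. Its {\em rise} is $n_{h+t}-n_h$, evaluated before the
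move. All three proofs rest on the following description of SS.

\begin{lemma}\label{lem:rise}{\rm\cite[Lemma 1.2]{sumsq}}
A move of rise $\rho$ changes $ss$ by $2\rho+1$ or $2\rho+2$. Hence SS always
makes an available move of minimum rise.
\end{lemma}

In the construction $B$ is odd and all sizes are even, so no bin is ever full.
For an integer $\theta$, the operation $\mathrm{Run}(t,\theta)$ supplies items
of size $t$ for as long as some available move for that size has rise less than
$\theta$. Every move made during the run has rise at most $\theta-1$. When it
stops, every available move for size $t$ has rise at least $\theta$. If
$\theta\leq0$, the run starts no bins and is therefore finite.

We control runs by a discrete maximum principle. Let $C$ be a congruence class
mod $t$ of levels in $(0,B)$. The {\em excess} of $C$ over numbers
$(\ell_h)_{h\in C}$ is the maximum of $\sum_{h\in C\cap I}(n_h-\ell_h)$ over all
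intervals $I$, including the empty one.

\begin{lemma}\label{lem:excess}
Suppose that $\ell_{h+t}-\ell_h\geq\theta+1$ whenever $h,h+t\in C$, and that
$\ell_t\geq\theta$ if $t\in C$. Then no move of $\mathrm{Run}(t,\theta)$
increases the excess of $C$.
\end{lemma}

\noindent{\bf Proof.}
Consider a move to $h\in C$, and let $d_g=n_g-\ell_g$ after the move. The only
interval sums that grow are those whose first term is $d_h$. If $d_h\leq0$,
such a sum is at most the sum with $d_h$ omitted, which has not grown. This
covers the start of a new bin, after which $n_t\leq\theta\leq\ell_t$.
Otherwise $h-t\in C$ and, after the move, $n_h-n_{h-t}\leq\theta+1$. Thus
$d_{h-t}\geq d_h>0$, and the sum is less than the sum with $d_{h-t}$ included,
which has not changed. $\square$

\smallskip
Taking $\ell_h=(\theta+1)h/t$ shows that the number of bins stays bounded
during a run with $\theta>0$, so these runs are finite as well.

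\smallskip
{\bf Scaling.}
Fix $m$, and let $T\geq B$ be an integer. Give each bin {\em mass} $1/(TB^2)$,
and say that a bin of level $h$ has {\em position} $h/B$. All sizes will be
bounded in terms of $m$. The notation $o(\cdot)$ refers to $B\to\infty$,
uniformly in $T$ and in the breaking of ties. A set of bins is {\em below} a
function $g$ if, uniformly over intervals $J\subseteq[0,1]$, its members with
position in $J$ have mass at most $\int_Jg+o(1)$.

Let $g(x)=b+ax$ with $b\geq0$ and $a>0$, and put $\ell_h=tTB\,g(h/B)$ on a class
$C$ mod $t$. By comparing a Riemann sum with its integral, we see that the bins
of $C$ are below $g$ if and only if the excess of $C$ is $o(TB^2)$. Here
$\ell_{h+t}-\ell_h=t^2Ta\leq\ell_t$. We shall use three facts.
\begin{itemize}
\item[(F1)] If the bins of $C$ are below $g$ and $\theta\leq t^2Ta-1$, then they
are still below $g$ after $\mathrm{Run}(t,\theta)$.
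\item[(F2)] After $\mathrm{Run}(t,t^2Ta-1)$, the bins whose levels are multiples
of $t$ have mass at least $a/2-o(1)$.
\item[(F3)] If the bins of $C$ are below $g$ and $n_h$ is nondecreasing along
$C$, then $\sum_{h\in C}(n_h-\ell_h)_+=o(TB^2)$, where $x_+=\max(x,0)$.
\end{itemize}
Fact (F1) is Lemma~\ref{lem:excess}. For (F2), the stopping rule gives
$n_{it}\geq i(t^2Ta-1)$ for all $it<B$, by induction on $i$.

For (F3), let $\Delta$ be the excess, fix $\eta\in(0,1)$, and let
$k=\lfloor\eta B/t\rfloor$. If $h+(k-1)t<B$, then $n_h$ is at most the average
of the counts at $h,h+t,\ldots,h+(k-1)t$, so
$$n_h-\ell_h\leq kt^2Ta+\Delta/k.$$
The fewer than $k$ remaining levels hold at most $k\max_h\ell_h+\Delta$ bins.
The sum in (F3) is therefore $O(\eta TB^2+\Delta/\eta)$. Now let $B\to\infty$
and then $\eta\to0$.

\smallskip
{\bf The construction.}
Let $M=2(m+2)^2$, and for $6\leq j\leq m$ define
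$$\sigma_j=2M^{j-6},\qquad A_j=m^2+4(m-j),\qquad b_j=A_j-j^2,\qquad
g_j(x)=b_j+j^2x.$$
Note that $b_j\geq0$, that $g_j\leq A_j<M/2$ on $[0,1]$, and that $\sigma_m=K_m$.
For $j=m,m-1,\ldots,6$ in turn, we bring SS to a packing in which
\begin{itemize}
\item[(i)] every level is a multiple of $\sigma_j$,
\item[(ii)] the bins are below $g_j$, and
\item[(iii)] the total mass is at least $m^2/2+\sum_{i=j+1}^m(i-6)-o(1)$.
\end{itemize}
For $j=m$, apply $\mathrm{Run}(\sigma_m,\sigma_m^2Tm^2-1)$ to the empty packing
and use (F1) and (F2). Now suppose that (i)--(iii) hold for some $j\geq7$. Write
$$\sigma=\sigma_j,\quad r=\sigma_{j-1},\quad A=A_j,\quad w=\sigma TB,\quad
y=b_j+4j,\quad \lambda=\frac{j^2-4j}{2}.$$
We pass from $j$ to $j-1$ in three steps.

\smallskip
{\bf Step 1: Smoothing.}
Apply $\mathrm{Run}(\sigma,0)$. The counts are now nondecreasing along the
multiples of $\sigma$, and by (F1) the bins are still below $g_j$. For each
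multiple $h$ of $\sigma$ in $(0,B)$, let $v_h$ be the present value of $n_h/w$.
The bins at level $h$ have mass $v_h\sigma/B$, and (F3) gives
\begin{equation}\label{eq:pointwise}
\frac{\sigma}{B}\sum_h\bigl(v_h-g_j(h/B)\bigr)_+=o(1).
\end{equation}
Call $h$, and the bins now at level $h$, {\em regular} if $v_h\leq A+1$ and
$h+\sigma<B$. The regular levels form an initial segment of the positive
multiples of $\sigma$. If $v_h>A+1$, then $v_h\leq(A+1)(v_h-A)$, and at most one
other level is irregular. So by~(\ref{eq:pointwise}) the irregular bins have
mass $o(1)$.

\smallskip
{\bf Step 2: Sorting.}
For $i=A,A-1,\ldots,1$ in turn, apply $\mathrm{Run}(t_i,-iw)$, where
$$t_i=\begin{cases}2ir&\text{if $i>y$ and $i-y$ is even,}\\
(2i-1)r&\text{otherwise.}\end{cases}$$
These sizes are distinct and less than $\sigma$, and no bins are started.

We claim that, for each regular $h$, run $i$ begins with $n_h\leq(i+2)w$, moves
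at most $w$ bins from $h$ to $h+t_i$, and ends with $n_h\leq(i+1)w$, and that
regular bins make no other moves. We argue by induction over the moves.
Irregular bins stay at levels at least $h+\sigma$ and do not interfere. A level
holding at most $w$ bins is never the source of a move, because the rise would
be at least $-w$. Thus bins that have left a regular level do not move again,
level $h+t_i$ is empty when run $i$ begins, and no bin enters level $h$. If the
run begins with $n\leq(i+2)w$ bins at $h$, it moves exactly
$\lceil(n-iw)_+/2\rceil\leq w$ of them and leaves at most $(i+1)w$. This proves
the claim. Note also that run $i$ moves nothing from $h$ if $i\geq v_h$.

Every level is now a multiple of $r$. Say that a bin is in {\em class 0} if its
level is a multiple of $2r$, and in {\em class 1} otherwise. Since $M$ is even,
the bins left at a regular level $h$ are in class 0, and there are at most $2w$
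of them. Count the indices $i<v_h$ of each kind. Of the bins that were at $h$
after Step~1, at most
$$w\Bigl(2+\frac{(v_h-y)_+}{2}\Bigr)\ \text{ are in class 0, and at most }\
w\,\frac{v_h+y+1}{2}\ \text{ are in class 1.}$$
Both coefficients of $w$ are nondecreasing and 1-Lipschitz in $v_h$. By
(\ref{eq:pointwise}), replacing $v_h$ with $g_j(h/B)$ in these upper bounds
costs only $o(1)$ in total mass. Each regular bin has changed position by less
than $\sigma/B$, and the irregular bins have mass $o(1)$. Hence classes 0 and 1
are respectively below
$$f_0(x)=2+\frac{j^2}{2}\Bigl(x-\frac4j\Bigr)_+\qquad\text{and}\qquad
f_1(x)=b_j+2j+\frac12+\frac{j^2}{2}\,x.$$
In particular, class 0 has mass at most $2+(j-4)^2/4+o(1)$. By the convexity of
$f_0$, it is also below the line $2+\lambda x$.

\smallskip
{\bf Step 3: Refilling.}
Apply $\mathrm{Run}(2r,4r^2T\lambda-1)$. No bin changes class, and (i) holds for
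$j-1$. Since $\lambda\leq j^2/2$, fact (F1) shows that class 0 stays below
$2+\lambda x$ and class 1 stays below $f_1$. The whole packing is thus below
$$b_j+2j+\frac52+(j^2-2j)x~\leq~b_j+2j+3+(j-1)^2x~=~g_{j-1}(x),$$
which is (ii). The mass of class 1 is unchanged. By (F2), the mass of class 0
grows by at least
$$\frac{j(j-4)}{4}-2-\frac{(j-4)^2}{4}-o(1)=j-6-o(1),$$
which gives (iii).

\smallskip
Let $L$ be the list supplied by the time we reach $j=6$. Its sizes are at most
$K_m$. By (iii),
$$\frac{SS(L)}{TB^2}\geq\frac{m^2+(m-6)(m-5)}2-o(1)\geq m^2-\frac{11m}{2}-o(1).$$
By (ii), the bins with position at least $x$ have mass at most
$(m^2+4m)(1-x)+o(1)$. Integrating over $x$ gives
$$\frac{s(L)/B}{TB^2}\leq\frac{m^2+4m}{2}+o(1).$$
Filling one bin at a time shows that $OPT(L)\leq s(L)/(B-K_m)+1$. Therefore
$$\frac{SS(L)}{OPT(L)}\geq\frac{2m-11}{m+4}-o(1)=2-\frac{19}{m+4}-o(1).$$
For every sufficiently large odd $B$ this exceeds $2-19/m$ for all $T\geq B$.
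Letting $T\to\infty$ proves the theorem. $\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor}.}
We use Chebyshev's estimate $\ln\mathrm{lcm}(1,\ldots,K)=\Theta(K)$. It shows
that the least positive integer $q$ not dividing $B$ is $O(\ln B)$. Carry out
the construction for the odd capacity $2\lfloor B/q\rfloor+1$, but multiply all
sizes by $q/2$ and use capacity $B$. Level $2i$ corresponds to level $qi$, and no
bin is ever full, so the available moves and their rises are the same. The sizes
are at most $qK_m/2=o(B)$, so the estimate for $OPT(L)$ carries over as well.
Choosing $m>\max(20,19/\epsilon)$ proves the first statement.

For the second, take $B=\mathrm{lcm}(1,\ldots,K)$ with $K\geq3$, and argue as
in~\cite[Section~2]{sumsq}. Given $t\leq K$, let $i\geq0$ be least with
$n_{(i+1)t}=0$. Such an $i$ exists because $t$ divides $B$. The move from $it$
is available and has rise at most $0$. Hence $ss\leq2k$ after $k$ items, and all
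but at most $\sqrt{2kB}$ bins are full. $\square$

\section{Proof of Theorem~\ref{thm:upper}}

We first show that few bins can have low levels. Fix a list $L$ with sizes at
most $K$, and a cutoff $X$ with $0<X<B-K$. Put
$$N=SS(L),\qquad \kappa=\frac{(X+K)^2}{(B-K)^2},\qquad
\Lambda=\lceil\log_2K\rceil+1.$$
For an integer $v\geq1$, let $\Phi_v=\sum_{1\leq h\leq X}(n_h-vh)_+$, and let
$\Phi_v^*$ be the largest value of $\Phi_v$ while $L$ is being packed.

\begin{lemma}\label{lem:scales}
For every integer $v\geq1$ we have $\Phi_v^*\leq\Phi_{2v}^*+\kappa N+1$.
If $v>2KN/(B-K)^2$, then $\Phi_v^*=0$.
\end{lemma}

\noindent{\bf Proof.}
Suppose that $\Phi_v^*>0$, and consider the packing just before the move that
first brings $\Phi_v$ to $\Phi_v^*$. If this move goes from $g$ to $g+t$, then
$n_{g+t}\geq v(g+t)$ and $n_g\leq vg$, since otherwise $\Phi_v$ would not
increase. Its rise is thus at least $vt$, and by Lemma~\ref{lem:rise} so is the
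rise of every available move for size $t$. It follows that the set
$$D=\{h:\ 0<h<B,\ n_h\geq vh\}$$
contains $t$, and contains $h+t$ whenever $h\in D$ and $h+t<B$. In particular it
contains all multiples of $t$ in $(0,B)$, so
$N\geq v\sum_{h\in D}h\geq v(B-K)^2/(2K)$. This proves the second statement.

Next take a class mod $t$ that meets $D\cap[1,X]$. Its members in $D\cap[1,X]$
sum to at most $(X+K)^2/(2t)$. All its members in $(X,B)$ belong to $D$, and they
sum to at least $((B-K)^2-X^2)/(2t)$. The first sum is therefore at most a
fraction $\kappa$ of the two together. Adding over the classes, we get
$$\Phi_v-\Phi_{2v}~\leq~v\sum_{h\in D,\,h\leq X}h~\leq~\kappa v\sum_{h\in D}h
~\leq~\kappa N.$$
Since $\Phi_v=\Phi_v^*-1$ in this packing, the first statement follows. $\square$

\smallskip
Let $v=\lfloor2N/(B-K)^2\rfloor+1$. Then $\Phi^*_{2^{\Lambda-1}v}=0$, and so
$\Phi_v^*\leq(\Lambda-1)(\kappa N+1)$. At every moment, the number of bins of
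level at most $X$ is thus at most
\begin{equation}\label{eq:low}
v\,\frac{(X+K)^2}{2}+\Phi_v^*~\leq~\Lambda\kappa N+B^2+\Lambda.
\end{equation}

Now consider the $N-1$ bins present just before the last bin is started, say by
an item of size $t$. That move has nonnegative rise, so the counts are
nondecreasing along each class mod $t$. As in~\cite{note}, the partly filled
bins can then be split into groups, each having one bin at each of the levels
$h,h+t,\ldots,h+(k-1)t$, where the last level is the highest of its class below
$B$. This last level is at least $B-K$, and $kt\leq B+K$. If $k'$ bins of the
group have level at most $X$, then $h>X-k't$. So twice the total content of the
group is at least
$$k(h+B-K)~\geq~k(B-K+X)-k'(B+K).$$
A full bin satisfies the same final bound, with $k=1$ and $k'=0$. Summing and
using~(\ref{eq:low}), we obtain
$$2B\cdot OPT(L)\geq2s(L)\geq(N-1)(B-K+X)-(B+K)(\Lambda\kappa N+B^2+\Lambda).$$
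Take $X=B/(2\Lambda)$, divide by $NB$, and let first $N$ and then $B$ tend to
infinity. The result is
$$\frac{2}{R_K}\geq1+\frac1{2\Lambda}-\frac1{4\Lambda},$$
that is, $R_K\leq2-2/(4\Lambda+1)$. $\square$

\section{Proof of Theorem~\ref{thm:random}}

Let $\pi_\tau>0$ be the probability of size $\tau$, and let $K\leq B/3000$ be
the largest size. A {\em configuration} is a nonempty multiset $Y$ of sizes from
the support of $F$ with total $s(Y)\leq B$. A {\em fractional packing} $z$
assigns a number $z_Y\geq0$ of bins to each configuration, so that each size
$\tau$ is used $\pi_\tau$ times in all. Let $|z|=\sum_Yz_Y$. The {\em profile}
of $z$ is given by $p_h=\sum_{s(Y)=h}z_Y$ for $0<h<B$, and we set $p_B=0$.

The profiles form a compact convex set $Q$. From now on, $p$ is the point of $Q$
of least Euclidean norm and $z$ is a fractional packing with profile $p$. The
next lemma extends the drift argument of~\cite[Section~2]{sumsq}, which treats
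the case $p=0$.

\begin{lemma}\label{lem:limit}
$SS(L_k)/k$ converges to $|z|$ in probability.
\end{lemma}

\noindent{\bf Proof.}
Fix a packing, and let $\rho_\tau$ be the least rise of an available move for
size $\tau$. We claim that $\sum_{\tau\in Y}\rho_\tau\leq n_{s(Y)}$ for each
configuration $Y$. Start with $h=0$. While some unused $\tau\in Y$ has
$n_{h+\tau}>0$, use it and replace $h$ by $h+\tau$. By telescoping, the used
items contribute at most $n_h$. If all items are used, we are done. Otherwise
each unused item has $\rho_\tau\leq-n_h$, and the whole sum is at most $0$.

Multiplying by $z_Y$ and summing gives
$\sum_\tau\pi_\tau\rho_\tau\leq\langle n,p\rangle$. Let $a_k$ be the expected
value of $ss$ after $k$ items. By Lemma~\ref{lem:rise} and the Cauchy--Schwarz
inequality, $a_{k+1}\leq a_k+2\|p\|\sqrt{a_k}+2$. By induction,
$\sqrt{a_k}\leq k\|p\|+\sqrt{2k}$.

Almost surely the frequencies of the sizes converge to $\pi$. In that event,
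every limit point of the configuration counts of SS, divided by $k$, is a
fractional packing, so the distance from $n/k$ to $Q$ tends to $0$. Every
$p'\in Q$ satisfies $\|p'-p\|^2\leq\|p'\|^2-\|p\|^2$. Bounded convergence now gives
$$E\|n/k-p\|^2\leq a_k/k^2-\|p\|^2+o(1)\leq o(1)\qquad(k\to\infty).$$
Finally, $SS(L_k)=s(L_k)/B+\sum_hn_h(1-h/B)$, and likewise
$|z|=\sum_\tau\tau\pi_\tau/B+\sum_hp_h(1-h/B)$. $\square$

\smallskip
We shall find a positive integer $u\leq K$ such that, with
$B_0=u\lfloor B/u\rfloor$,
\begin{equation}\label{eq:goal}
\sum_{\tau:\ u\mid\tau}\tau\pi_\tau~\geq~\frac23B_0|z|.
\end{equation}
This is enough. In any bin, the items whose sizes are multiples of $u$ total at
most $B_0$, so (\ref{eq:goal}) gives $\liminf OPT(L_k)/k\geq2|z|/3$ almost
surely. The ratio $SS(L_k)/OPT(L_k)$ is at most $B$, and the theorem then
follows from Lemma~\ref{lem:limit}. If $p=0$, all bins of $z$ are full and $u=1$
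works, so assume that $p\neq0$.

\smallskip
{\bf The structure of the profile.}
Since $z$ minimizes $\|p\|^2/2$ under linear constraints, there are Lagrange
multipliers $y_\tau$ such that $\sum_{\tau\in Y}y_\tau\leq p_{s(Y)}$ for all
$Y$, with equality when $z_Y>0$. Let $t$ be a size maximizing $y_\tau/\tau$. The
maximum $\lambda$ is positive because $p\neq0$. Put $q_h=p_h/\lambda$ and
$\delta_\tau=\tau-y_\tau/\lambda$. Then $\delta_\tau\geq0$, $\delta_t=0$, and
\begin{equation}\label{eq:kkt}
q_{s(Y)}\geq s(Y)-\sum_{\tau\in Y}\delta_\tau,\qquad
\text{with equality if }z_Y>0.
\end{equation}
Thus $q_h\leq h$ for all $h$, and $q_t=t$. Call $h$ {\em occupied} if $q_h>0$.
Applying~(\ref{eq:kkt}) to the union of two configurations used by $z$ gives
\begin{equation}\label{eq:super}
q_{g+h}\geq q_g+q_h\qquad\text{if $g$ and $h$ are occupied and }g+h\leq B.
\end{equation}
In this situation $g+h$ is occupied, and in particular $g+h\neq B$.

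For a class $C$ mod $t$, let $e(C)$ be its lowest occupied level, or $\infty$ if
it has none. Suppose that $e=e(C)$ is finite. By~(\ref{eq:super}) with $g=t$,
the capacity $B$ is not in $C$, and $h-q_h$ is nonincreasing along $C$ from $e$
on. So $h-e\leq q_h\leq h$ for $h\in C\cap[e,B)$. The {\em weight}
$W(C)=\sum_{h\in C}q_h$ therefore satisfies
\begin{equation}\label{eq:weight}
W(C)\leq\frac{(B+K)^2}{2t},\qquad\text{and}\qquad
W(C)\geq\frac{(B/2-K)^2}{2t}\ \text{ if }e\leq B/2.
\end{equation}

We also need the mean level of the bins of $z$ in $C$. An arithmetic progression
with first term $a>0$ and last term $b\geq a$ has mean $\mu=(a+b)/2$ and
variance at least $(b-a)^2/12$. Summing over its terms, we get
\begin{equation}\label{eq:ramp}
\frac{\sum h^2}{\sum h}~\geq~\mu+\frac{(b-a)^2}{12\mu}~=~\frac{2b}{3}+\frac{a^2}{3\mu}.
\end{equation}
Now $q_h/h$ is nondecreasing along $C$. So on $C$ the function $q$ is a
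nonnegative combination of functions that equal $h$ from some level $a\geq e$
on and vanish below $a$. By~(\ref{eq:ramp}), the mean level in $C$ is at least
\begin{equation}\label{eq:mean}
\frac23(B-K)+\frac{e(C)^2}{3B}.
\end{equation}

It remains to recover the loss of $2K/3$ in this bound. Let
$G\subseteq\mathbb{Z}/t\mathbb{Z}$ be the set of classes with $e(C)\leq B/12$,
and let $G'$ be the set of classes with $B/12<e(C)\leq B/2$. Since $t$ is
occupied, $0\in G$. There are two cases.

\smallskip
{\bf Case 1: $|G'|\geq|G|/2$.}
By~(\ref{eq:weight}), the total weight of $G'$ divided by that of $G$ is at least
$$\frac12\left(\frac{B/2-K}{B+K}\right)^2\geq\frac19.$$
So the classes outside $G$ carry at least one tenth of all the weight.
By~(\ref{eq:mean}), the partly filled bins of $z$ have mean level at least
$$\frac23(B-K)+\frac1{10}\cdot\frac{B}{432}~\geq~\frac23B.$$
Full bins only raise the mean, so (\ref{eq:goal}) holds with $u=1$.

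\smallskip
{\bf Case 2: $|G'|<|G|/2$.}
By~(\ref{eq:super}), every class in the sumset $G+G$ has $e(C)\leq B/6$. Hence
$|G+G|\leq|G|+|G'|<\frac32|G|$. Kneser's theorem~\cite{Kneser} states that
$|G+G|\geq2|G+H|-|H|$, where $H$ is the group of translations that preserve
$G+G$. If $G$ met $i\geq2$ cosets of $H$, this would give
$|G+G|\geq(2i-1)|H|\geq\frac32|G|$. So $G\subseteq H$ and $G+G=H$. Let $u$ be
the divisor of $t$ for which $H$ consists of the classes of multiples of $u$.
These classes all have occupied levels, so $u$ does not divide $B$.

Every class $C\notin H$ has $e(C)>B/3$. Otherwise, by~(\ref{eq:super}), the
whole coset $C+H$ would lie in $G'$, giving $|G'|\geq|H|\geq|G|$.

Call a size $\tau$ {\em exceptional} if it is not a multiple of $u$. For such a
size, let $h$ be the largest level not exceeding $B/3$ that is congruent to
$\tau$ mod $t$. Then $q_h=0$. Applying~(\ref{eq:kkt}) to the configuration of
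total $h$ made of $\tau$ and copies of $t$, we get $\delta_\tau\geq h>B/4$.
A configuration $Y$ used by $z$ has
$\sum_{\tau\in Y}\delta_\tau=s(Y)-q_{s(Y)}$. This is always at most $B$, and it
is at most $B/6$ if $u$ divides $s(Y)$. So each bin of $z$ has at most three
exceptional items, and it has none if its level is a multiple of $u$.

To prove~(\ref{eq:goal}), we discard the exceptional items. We check that each
of the following two kinds of bins still has mean content at least $c=2B_0/3$.

\smallskip
{\bf Subcase 2.1: Bins whose level is not a multiple of $u$.}
These bins are full or lie in classes with $e(C)>B/3$. By~(\ref{eq:mean}), their
mean content after discarding is at least
$$\frac23(B-K)+\frac{B}{27}-3K~\geq~\frac23B~\geq~c.$$

{\bf Subcase 2.2: Bins whose level is a multiple of $u$.}
These bins lose nothing. With sums over $h=u,2u,\ldots,B_0$, we have
$$\sum q_h(h-c)=\sum h(h-c)-\sum(h-q_h)(h-c).$$
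The first sum on the right is nonnegative by~(\ref{eq:ramp}). Split the second
according to the class $C\in H$ of $h$. The terms with $h<e(C)$ are nonpositive,
since $e(C)\leq B/6<c$. On the remaining levels of $C$, the factor $h-q_h$ is
nonnegative and nonincreasing, while $h-c$ is increasing and has average at most
$(B/6+B_0)/2-c\leq0$. By Chebyshev's sum inequality these terms also have a
nonpositive total. Hence $\sum q_h(h-c)\geq0$.

This establishes~(\ref{eq:goal}) in Case~2 and completes the proof. $\square$

\begin{thebibliography}{9}

\bibitem{note}
J.~Csirik, D.~S. Johnson, and C.~Kenyon.
On the worst-case performance of the Sum-of-Squares algorithm for bin packing.
arXiv:cs/0509031, 2005.

\bibitem{sumsq}
J.~Csirik, D.~S. Johnson, C.~Kenyon, J.~B. Orlin, P.~W. Shor, and R.~R. Weber.
On the Sum-of-Squares algorithm for bin packing.
{\em J. ACM}, 53(1):1--65, 2006. Numbering follows arXiv:cs/0210013.

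\bibitem{CJK99}
J.~Csirik, D.~S. Johnson, C.~Kenyon, P.~W. Shor, and R.~R. Weber.
A self organizing bin packing heuristic.
In {\em Proc. ALENEX 1999}, LNCS 1619, pages 246--265. Springer, 1999.

\bibitem{JDUGG}
D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham.
Worst-case performance bounds for simple one-dimensional packing algorithms.
{\em SIAM J. Comput.}, 3:299--325, 1974.

\bibitem{Kneser}
M.~Kneser.
Absch\"atzung der asymptotischen Dichte von Summenmengen.
{\em Math. Z.}, 58:459--484, 1953.

\end{thebibliography}
\end{document}
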